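# Sample Paths versus Memory: A Quadratic Law for Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential sampling methods such as multistage stochastic decomposition work with independent simulated paths and do little work on each, but they keep information at every node they have visited. We determine the price of giving up this storage. Consider convex programs whose stages are coupled through Lipschitz costs, on an unknown scenario tree with $N$ non-terminal nodes. Let the horizon, dimension, Lipschitz constant and inverse accuracy be $N^{o(1)}$. For every fixed $0<\sigma\le1$, we show that $N^{\sigma}$ bits of memory and $N^{2-\sigma+o(1)}$ paths suffice to find a near-optimal first-stage decision, and that the exponent $2-\sigma$ cannot be improved in the worst case. The lower bound allows a method to see all data on the current path and to compute without limit. It holds at constant accuracy for convex programs. At accuracy $N^{-o(1)}$ it holds for linear programs with stages of polylogarithmic size, fixed and complete recourse, and randomness only in the right-hand sides.

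**Keywords:** multistage stochastic programming, sequential sampling, stochastic decomposition, memory–sample trade-offs

## 1 Introduction

In many planning models for energy, finance and logistics, uncertainty is available only through a simulator that starts at time zero and produces a complete sample path. When the stages are dependent, decisions are indexed by the nodes of a scenario tree, whose size grows exponentially with the horizon. Classical decomposition methods (Birge 1985, Rockafellar and Wets 1991) store this tree and traverse it repeatedly. Stochastic dual dynamic programming (Pereira and Pinto 1991) avoids it by exploiting stagewise independence. The multistage stochastic decomposition (MSD) algorithm of Sen and Zhou (2014) is designed to need neither independence nor a traversal. It draws one path per iteration and updates only the nodes on that path.

MSD does, however, retain an incumbent decision and a value function approximation at every non-terminal node it has seen. In two-stage problems storage is a minor issue. The number of cuts can be bounded (Higle and Sen 1994), and stochastic approximation attains the optimal worst-case sample size with a few stored vectors (Nemirovski et al. 2009). There are multistage methods with small storage (Lan and Zhou 2021, Zhang and Jaillet 2025), but they sample from conditional distributions at nodes of their own choosing. Barros et al. (2026) keep two cuts per stage for deterministic problems, and Park and Hanasusanto (2025) work from trajectories under a Markov assumption. These results leave open a basic question about the setting of MSD: *how many simulated paths are needed when the tree does not fit in memory?*

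We answer this question up to factors $N^{o(1)}$, where $N$ is the number of non-terminal nodes. For convex models with Lipschitz coupling whose other parameters are $N^{o(1)}$, and memory between $N^{\Omega(1)}$ and $N$ bits, the worst-case answer is

$$(\text{number of paths})\times(\text{bits of memory})=N^{2\pm o(1)}.$$

Thus a method that uses a near-linear number of paths must store nearly as many bits as there are nodes. No rule for deleting, aggregating or compressing cuts avoids this, and neither does a compact parametric approximation of the value functions. On the other hand, a method with very little memory needs only about the square of that number of paths.

Memory–sample lower bounds are known for parity learning (Raz 2016) and linear regression (Sharan et al. 2019). Closest to ours are the quadratic bounds of Raz and Zhan (2020) and Dinur (2023) for computing functions such as parity and majority from randomly revealed input bits. Those functions can be changed by altering a few bits. An approximately optimal decision is much more stable, since altering a small fraction of the tree barely moves the objective. We therefore need a different construction and a different argument. Our proof combines recursive secret sharing (Shamir 1979), the polynomial checking idea of Lund et al. (1992), the encryption scheme of Raz (2016), and a decomposition into rectangles in the manner of Göös et al. (2016) and Kothari et al. (2017). The step that makes these tools apply to small linear programs is to let the simulator disclose the encryption keys slowly.

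Section 2 states the model. Section 3 presents a sequential sampling algorithm that works within a memory budget. Section 4 analyzes it and proves the matching lower bound, ending with the main result, Theorem 4.6. Section 5 concludes.

## 2 Multistage Models with Limited Memory

Stages are indexed by $t=0,\dots,T$, and the finite scenario tree has root $0$. As in Sen and Zhou (2014), $t(n)$ is the stage of node $n$, $n-$ is its parent, $n+$ is a child, and $p_n$ is the probability of $n$ given $n-$. Let $P_n>0$ be the unconditional probability of $n$. Nodes in stage $T$ are *terminal*, and the others are *decision nodes*. There are at most $N$ decision nodes. The number of terminal nodes is unrestricted.

At a decision node one chooses $u_n\in U_{t(n)}$ and pays $f_n(u_{n-},u_n)$, with $f_0=0$. At a terminal node one pays $f_n(u_{n-})$, the optimal value of the last recourse problem. Put $h_n=f_n$ at terminal nodes. At decision nodes put

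$$(1)\qquad F_n(u)=\sum_{n+}p_{n+}h_{n+}(u),\qquad h_n(x)=\min_{u\in U_{t(n)}}\{f_n(x,u)+F_n(u)\}.$$

A decision $u_0\in U_0$ is *$\epsilon$-optimal* if $F_0(u_0)\le\min_{U_0}F_0+\epsilon$. We take $0<\epsilon\le1\le L$ and assume the following.

A1) Each $U_t$ is a known nonempty compact convex subset of $[0,1]^d$.

A2) Each $f_n$ is finite and convex, and all entries of its subgradients lie in $[-L,L]$.

A3) A simulator produces independent root-to-terminal paths with the probabilities of the model. It shows the cost functions on the path and the names of its decision nodes. A name has $O(T\log N)$ bits.

No assumption is made about dependence between stages. Constraints that link stages must be represented by exact penalties, whose size enters $L$.

A *method with $S$ bits of memory* reads at most $k$ paths in order and carries at most $S$ bits from one path to the next. While it handles a path, it may inspect all of that path's data and use unlimited time and workspace. It also has free access to the path counter and to a random string. Its output is a function of the final memory and the random string. The method is *$\epsilon$-accurate* on a class of models if, on each of them, its output is $\epsilon$-optimal with probability at least $2/3$.

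## 3 A Sequential Sampling Algorithm with Limited Memory

The algorithm stores a small subtree, called a *block*, and updates it one path at a time, as MSD does. When a path leaves the block, the algorithm obtains an approximate subgradient from a recursive call, which then releases its storage. Recursive calls for subgradients are the idea behind dynamic stochastic approximation (Lan and Zhou 2021). Here the recursion is over blocks that are discovered by sampling.

Put

$$(2)\qquad \Gamma=\lceil48\,dLT^2/\epsilon\rceil,\qquad M=\Gamma N.$$

Memory is controlled by an integer $\beta$ with $2\le\beta\le M$. Let $r=\lceil\log_\beta M\rceil$, $\beta_1=\lceil M/\beta^{r-1}\rceil$, and $\beta_2=\dots=\beta_r=\beta$. Then $\beta_1\le\beta$ and $M\le\beta_1\cdots\beta_r\le2M$.

A call has arguments $(n,x,j)$: a decision node, the decision at its parent, and a level. The algorithm consists of the call at the root with $j=1$. A call with $j>r$ returns the zero vector. Any other call proceeds as follows.

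---

1. **Form a block.** Read paths until $\Gamma\beta_j$ of them have passed through $n$, or $M$ have been read. Let $H$ be the number that passed through $n$. If $H=0$, return zero. Otherwise let $\mathcal B$ consist of $n$ and the decision nodes following $n$ on these $H$ paths. Set $g_v=0$ and $\kappa_v=0$ for $v\in\mathcal B$. Perform steps 2–4 a total of $K=\Gamma^2H$ times.

2. **Simulate decisions.** Read paths until one passes through $n$. Compute $u_v$ by (3) for each $v\in\mathcal B$ on that path. Let the *exit* $e$ be the first node after $n$ on the path that is not in $\mathcal B$.

3. **Collect subgradients.** For each such $v$, compute and round a subgradient of $f_v$ at $(u_{v-},u_v)$, where $u_{n-}=x$. If $e$ is terminal, compute and round a subgradient of $f_e$ at $u_{e-}$. Otherwise use the output of the call $(e,u_{e-},j+1)$ in its place.

4. **Update the path.** For each such $v$, add to $g_v$ the two vectors from step 3 that refer to $u_v$, and increase $\kappa_v$ by one.

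The output is taken from one of the $K$ iterations, chosen uniformly at random. The root call returns that iteration's $u_0$. Any other call returns the $x$-part of that iteration's rounded subgradient of $f_n$.

---

### 3.1 Nodal decisions

We use the regularized decisions

$$(3)\qquad u_v=\operatorname*{argmin}_{u\in U_{t(v)}}\left\{\langle g_v,u\rangle+L\sqrt{\kappa_v+1}\,\|u\|_2^2\right\}.$$

Suppose a node makes decisions $u^1,\dots,u^\kappa$ and receives vectors $g^1,\dots,g^\kappa$, whose entries lie in $[-2L,2L]$. The standard bound for dual averaging (see McMahan 2017) states that, for any such sequence and every $u\in U_{t(v)}$,

$$(4)\qquad \sum_{i=1}^{\kappa}\langle g^i,u^i-u\rangle\le L\sqrt\kappa\,\|u\|_2^2+\sum_{i=1}^{\kappa}\frac{\|g^i\|_2^2}{4L\sqrt i}\le3dL\sqrt\kappa .$$

### 3.2 Rounding and storage

To round a subgradient, replace each entry by a random element of $\{-L,L\}$ whose mean is that entry. Then $g_v/L$ is an integer vector with entries bounded by $2K$. Decisions, including the argument $x$ of a call, are recomputed from the stored pairs $(g_v,\kappa_v)$. Hence only integers are stored.

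Each nested call advances at least one stage, so at most $T$ calls are active at once. Each holds at most $T\Gamma\beta$ nodes, together with its counters, its output, and the rounded subgradients of one path. The memory required is therefore

$$(5)\qquad O\big(\beta\,\Gamma T^2(d+T)\log M\big)\ \text{bits}.$$

## 4 The Number of Sample Paths

We first analyze the algorithm. We then construct a family of linear programs on which no method can do substantially better.

#### 4.1 Lemma for Accuracy.

Under A1–A3, the output satisfies $E F_0(u_0)-\min F_0\le\epsilon/8$.

**Proof.** Let $\bar g_j(n,x)$ be the expected output of a non-root call, and define

$$\operatorname{err}_j(n)=\sup_{x,y\in U_{t(n)-1}}\{h_n(x)+\langle\bar g_j(n,x),y-x\rangle-h_n(y)\}.$$

At the root, let $\operatorname{err}_1(0)=EF_0(u_0)-\min F_0$. By A1 and A2, returning zero causes an error of at most $dL$.

Condition on step 1, with $H>0$. For decisions $\mathbf u$ on $\mathcal B$, let

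$$\Phi(x,\mathbf u)=E\Big[\sum_{v\in\mathcal B\text{ on the path}}f_v(u_{v-},u_v)+h_e(u_{e-})\Big],$$

where the expectation is over a path through $n$. By (1), $h_n(x)=\min_{\mathbf u}\Phi(x,\mathbf u)$.

Fix $y$, and let $\bar{\mathbf u}$ minimize $\Phi(y,\cdot)$. In iteration $i$, let $\mathbf u^i$ be the decisions (3) on the whole block. Let $g_x^i$ be the rounded $x$-part at $n$, and let $g_v^i$ be the vector added at $v$, which is zero off the path. Rounding is unbiased, and recursive calls use fresh paths. The subgradient inequalities therefore give, conditionally on earlier iterations,

$$h_n(y)\ge\Phi(x,\mathbf u^i)+E\Big[\langle g_x^i,y-x\rangle+\sum_v\langle g_v^i,\bar u_v-u_v^i\rangle-\operatorname{err}_{j+1}(e)\Big].$$

Here $\operatorname{err}_{j+1}(e)=0$ for terminal $e$.

Since $|\mathcal B|\le TH$ and the final counts sum to at most $TK$, inequality (4) gives

$$\frac1K\sum_{i,v}\langle g_v^i,u_v^i-\bar u_v\rangle\le\frac{3dL}{K}\sqrt{TH\cdot TK}=\frac{3dLT}{\Gamma}.$$

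Use $\Phi(x,\mathbf u^i)\ge h_n(x)$, and average over $i$ and over step 1. We obtain

$$(6)\qquad \operatorname{err}_j(n)\le\frac{3dLT}{\Gamma}+dL\Pr[H=0]+E\big[1_{H>0}\operatorname{err}_{j+1}(e)\big].$$

At the root there is no $x$, and the inequality $\Phi(\mathbf u^i)\ge F_0(u_0^i)$ gives (6) in the same way.

Unrolling (6) produces a random chain $n_1=0,n_2,\dots$ of at most $T$ calls. Say that the chain *fails* if it meets $H=0$ or reaches level $r+1$. The chain can be generated from one test path $\omega$ and, for each level, an independent sequence of paths for step 1. Indeed, given the earlier blocks and $n_j$, the path $\omega$ is distributed as a path through $n_j$.

Let $w$ be the last decision node on $\omega$. Let $w_j$ be the last decision node on $\omega$ with $P_{w_j}\ge P_{n_j}/\beta_j$. Consider three events.

- a) $P_w<1/M$. This has probability at most $N/M$.
- b) At some level, none of the first $M$ paths passes through $w$. This has probability at most $T\sum_wP_w(1-P_w)^M\le TN/M$.
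- c) At some level $j$, none of the first $\Gamma\beta_j$ paths through $n_j$ passes through $w_j$. This has probability at most $T\exp(-\Gamma)$.

Suppose none of them occurs. If step 1 reads $M$ paths, its block contains $w$ and the chain ends without failure. Otherwise the block contains $w_j$, so either the chain ends without failure or $P_{n_{j+1}}<P_{n_j}/\beta_j$. Reaching level $r+1$ would imply $P_w<1/M$, which is excluded.

Thus failure has probability at most $3T/\Gamma$. Hence $\operatorname{err}_1(0)\le6dLT^2/\Gamma\le\epsilon/8$. ■

#### 4.2 Theorem for the Upper Bound.

Under A1–A3, there is an $\epsilon$-accurate method that uses the memory (5) and reads at most $\Gamma^{3r+2}N^2/\beta$ paths. It need not know the tree or its probabilities.

**Proof.** A call at level $j$ makes at most $\Gamma^3\beta_j$ further calls. So the number of calls at levels $1,\dots,r$ is at most

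$$2\Gamma^{3(r-1)}\beta_1\cdots\beta_{r-1}\le4\Gamma^{3(r-1)}M/\beta .$$

A call at $n$ has $EH\le MP_n$, and each execution of step 2 reads $1/P_n$ paths on average. Apart from its recursive calls, it therefore reads at most $M+\Gamma^2M\le2\Gamma^2M$ paths on average, however small $P_n$ is.

The expected total is at most $8\Gamma^{3r+1}N^2/\beta$. Stop the algorithm, with an arbitrary output, if it would exceed six times this number. By Markov's inequality and Lemma 4.1, the probability of error is at most $1/6+1/8<1/3$. The stated bound follows because $\Gamma\ge48$. ■

We turn to the lower bound. Fix integers $T\ge2$ and $b>m\ge1$, and a prime $q$ with $b<q\le2b$. The decision nodes form a complete $b$-ary tree with equal branching probabilities. We call the $V=b^{T-1}$ nodes in stage $T-1$ *sites*. There are at most $2V$ decision nodes. Put

$$(7)\qquad R=\lceil\log_2(20V^2)\rceil,\qquad\lambda=8R\lceil\log_2q\rceil .$$

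*Hidden parameters.* Every decision node $n$ has a value $a_n\in\mathbb F_q$. The root value $a_0$ is uniform. For $t(n)<T-1$, draw a polynomial $\varphi_n$ of degree less than $m$, uniformly subject to $\varphi_n(0)=a_n$. The $i$-th child of $n$ receives the value $\varphi_n(i)$, for $i=1,\dots,b$. Independently, each site $v$ receives a uniform *key* $z_v\in\{0,1\}^\lambda$. These parameters are drawn once and select one model from the family.

*Terminal outcomes.* The outcome following site $v$ is $(i,\zeta,\alpha,c)$. Here $i\in\{1,\dots,\lambda\}$ and $\alpha\in\mathbb F_q^\lambda$ are independent and uniform, and

$$\zeta=z_{v,i},\qquad c=a_v+\langle\alpha,z_v\rangle .$$

Each visit thus discloses one bit of the key and a fresh encryption of the value. The hidden parameters enter the model only through this distribution.

*Decisions.* Before stage $T-1$, a decision is a list $(u^{(0)},\dots,u^{(b)})$ of probability vectors on $\mathbb F_q$. They must be the laws of $\varphi(0),\dots,\varphi(b)$ for some random polynomial $\varphi$ of degree less than $m$. At a site, a decision consists of a probability vector $u^{(0)}$ and a point $y\in[0,1]^\lambda$.

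*Costs.* A decision node that is the $i$-th child of its parent has cost $\|x^{(i)}-u^{(0)}\|_\infty$. The terminal cost, as a function of the site's decision, is

$$(8)\qquad\lambda|y_i-\zeta|+\max_{w\in\{0,1\}^\lambda}\Big\{1-u^{(0)}\big(c-\langle\alpha,w\rangle\big)-\sum_{l=1}^{\lambda}|y_l-w_l|\Big\}.$$

For a bit $w_l$, we read $|y_l-w_l|$ as the affine function $w_l+(1-2w_l)y_l$, which equals it on $[0,1]$. So (8) is convex. After padding decisions with zeros, A1–A3 hold with $d=(b+1)q+\lambda$ and $L=\lambda+1$.

#### 4.3 Lemma for the Hard Family.

Let $\rho=1-m/b$.

a) If $u_0$ is $(\rho^{T-1}/3)$-optimal, then $u_0^{(0)}(a_0)\ge2/3$.

b) The values at any fixed set of fewer than $m^{T-1}$ sites are jointly independent of $a_0$.

c) The model is a multistage stochastic linear program with fixed and complete recourse and randomness only in the right-hand sides. Each stage has $O(q^m+\lambda q^2)$ variables and constraints.

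**Proof.** a) Choosing the true polynomials, values and keys gives cost zero. We claim that, with $s=T-1-t(n)$,

$$(9)\qquad F_n(u)\ge\rho^{s}\big(1-u^{(0)}(a_n)\big).$$

At a site $v$, take $w=z_v$ in (8). The expectation of the first term cancels the distance to $z_v$, and (9) follows.

If (9) holds at a node $n$ that is an $i$-th child, its linking cost gives $h_n(x)\ge\rho^s(1-x^{(i)}(a_n))$. Let $\varphi$ be a random polynomial representing the parent's decision $x$. Distinct polynomials agree at fewer than $m$ points, so

$$F_{n-}(x)\ge\frac{\rho^s}{b}\sum_{i=1}^b\Pr[\varphi(i)\ne\varphi_{n-}(i)]\ge\rho^{s+1}\Pr[\varphi\ne\varphi_{n-}]\ge\rho^{s+1}\big(1-x^{(0)}(a_{n-})\big).$$

This proves (9), and a) is the case $n=0$.

b) We show by induction on $s$ that the joint law of fewer than $m^s$ site values below $n$, given $a_n$, does not depend on $a_n$. For $s=0$ the set is empty.

For $s>0$, at most $m-1$ children have $m^{s-1}$ or more of the chosen sites below them. The values of those children are independent and uniform whatever $a_n$ is, by polynomial interpolation. Below each remaining child, the law of the chosen values does not depend on that child's value. The subtrees are independent given the children's values, which completes the induction.

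c) A decision before stage $T-1$ is described by weights on $q^m$ polynomials. The linking cost is the least $\tau$ such that $\tau\ge\pm(x^{(j)}(a)-u^{(0)}(a))-1_{j\ne i}$ for all $1\le j\le b$ and $a\in\mathbb F_q$. The first term of (8) is represented in the same way.

The maximum in (8) is a longest path problem on the vertices $(l,a)\in\{0,\dots,\lambda\}\times\mathbb F_q$. Start at $(0,c)$. From $(l-1,a)$, move to $(l,a)$ with length $-y_l$, or to $(l,a-\alpha_l)$ with length $y_l-1$. At $(\lambda,a)$, collect $1-u^{(0)}(a)$.

Now allow every starting value and every shift in place of $c$ and $\alpha_l$, with a penalty of $\lambda+1$ for each choice that does not match the outcome. This does not change the maximum, and the network no longer depends on the outcome. The dual linear program has one inequality per arc, with the outcome appearing only in its right-hand side. All these stage problems are feasible and bounded for every state. ■

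Any accurate method must therefore recover $a_0$. The next lemma will show that a bounded memory can absorb information about only a few site values at a time, even though it is an arbitrary function of the data.

Let $W$ be a set of sites. For $v\in W$, let $C_v=(\alpha_{v,l},c_{v,l})_{l=1}^R$ range over $\mathcal X=(\mathbb F_q^\lambda\times\mathbb F_q)^R$. Let $z_v$ range over a set $\mathcal Z_v\subseteq\{0,1\}^\lambda$ with $|\mathcal Z_v|\ge2^{\lambda-R}$. Write $\mu$ for uniform probability on either $\mathcal X^W$ or $\prod_v\mathcal Z_v$. Define the decryption $D(C,z)$ by

$$D(C,z)_{v,l}=c_{v,l}-\langle\alpha_{v,l},z_v\rangle,$$

and put $\theta=2q^R$ and $\delta=1/(20V)$.

Definition: A nonempty rectangle $A\times B\subseteq\mathcal X^W\times\prod_v\mathcal Z_v$ is *regular with fixed set* $I\subseteq W$ if two conditions hold. First, $C_I$ and $z_I$ are constant on it. Second, for every $z\in B$ and $C$ uniform on $A$, the vector $D(C,z)_{W\setminus I}$ takes each value in $(\mathbb F_q^R)^{W\setminus I}$ with probability within a factor $1\pm\delta$ of $q^{-R|W\setminus I|}$.

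The following decomposition adapts those of Göös et al. (2016) and Kothari et al. (2017). We need regularity for each individual key vector, because later paths will disclose the keys.

#### 4.4 Lemma for Regular Partitions.

Every rectangle $A\times B$ has a partition into regular rectangles $A_i\times B_i$, with fixed sets $I_i$, such that

$$(10)\qquad\sum_i\mu(A_i)\,\mu(B_i)\,\theta^{|I_i|}\le2\sqrt{\mu(A)\mu(B)} .$$

**Proof.** We use induction on $|W|$ and, for fixed $W$, on $|A|+|B|$. The claim is immediate if $W$ or the rectangle is empty. Put $x=\mu(A)$ and $y=\mu(B)$. We will use the concavity inequality

$$(11)\qquad2\sqrt{(x-x_1)y}+x_1\sqrt{y/x}\le2\sqrt{xy}\qquad(0\le x_1\le x),$$

and its counterpart with $x$ and $y$ exchanged.

Call $A$ *spread* if, for every nonempty $J\subseteq W$ and every value $\bar C$,

$$\mu(C_J=\bar C\mid A)\le(2\theta)^{2|J|}\,\mu(C_J=\bar C).$$

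Define the same property for $B$.

*Case 1: one of the sets is not spread.* The two possibilities are treated identically, so let $J$ and $\bar C$ violate the condition for $A$. Put $A'=A\cap\{C_J=\bar C\}$ and $x_1=\mu(A')$. As a set in the coordinates outside $J$, it has measure

$$x'=x_1/\mu(C_J=\bar C)>(2\theta)^{2|J|}x.$$

Split $B$ according to $z_J$. The measures of its sections average to $y$. Apply the induction hypothesis on $W\setminus J$ to the product of $A'$ with each section, and add $J$ to all fixed sets. By Jensen's inequality, these rectangles contribute at most

$$\theta^{|J|}\,\frac{x_1}{x'}\,2\sqrt{x'y}\le x_1\sqrt{y/x}$$

to (10). By induction, $(A\setminus A')\times B$ contributes at most $2\sqrt{(x-x_1)y}$. Now apply (11).

*Case 2: both sets are spread.* For $\eta\in(\mathbb F_q^R)^W$, let

$$\chi(\eta,z)=E_{C\in A}\exp\big(2\pi\mathrm i\,\langle\eta,D(C,z)\rangle/q\big).$$

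Fix a nonempty $J$, and consider those $\eta$ for which $\eta_v\neq0$ exactly when $v\in J$. Then $\chi(\eta,z)$ is a Fourier coefficient of the density of $C_J$. Its frequency is $\eta_{v,l}$ on $c_{v,l}$ and $-\eta_{v,l}z_v$ on $\alpha_{v,l}$. Distinct pairs $(\eta,z_J)$ therefore give distinct frequencies. Since $A$ is spread, Parseval's identity yields

$$\sum_{\eta,z_J}|\chi(\eta,z)|^2\le(2\theta)^{2|J|}.$$

Since $B$ is spread, each $z_J$ has probability at most $((2\theta)^22^{R-\lambda})^{|J|}$ when $z$ is uniform on $B$. There are at most $q^{R|J|}$ choices of $\eta$. The Cauchy–Schwarz inequality gives

$$E_{z\in B}\sum_\eta|\chi(\eta,z)|\le\xi^{|J|},\qquad\text{where }\ \xi^2=(2\theta)^4(2q)^R2^{-\lambda}.$$

By (7), $2^\lambda\ge q^{8R}$. Also $q\ge3$ and $R\ge7$. It follows that $\xi\le2^{-R-1}\le1/(40V^2)$. Summing over $J$ gives

$$E_{z\in B}\sum_{\eta\ne0}|\chi(\eta,z)|\le(1+\xi)^V-1\le\delta .$$

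Choose $z\in B$ for which this sum is at most $\delta$. By Fourier inversion, $A\times\{z\}$ is regular with empty fixed set. With $y_1=\mu(\{z\})$, it contributes $xy_1\le y_1\sqrt{x/y}$. Apply the induction hypothesis to $A\times(B\setminus\{z\})$ and then the counterpart of (11). ■

#### 4.5 Theorem for the Lower Bound.

Let $\epsilon=(1-m/b)^{T-1}/3$. Suppose a method with $S$ bits of memory is $\epsilon$-accurate on the family above. Even if it knows the family and sees every outcome in full, the number $k$ of paths satisfies

$$k\ge m^{T-1}\qquad\text{and}\qquad k\ge\frac{m^{2(T-1)}}{4S+2R+4}.$$

**Proof.** Draw the hidden parameters as described. By Lemma 4.3(a), the output identifies $a_0$ with probability at least $2/3$. The sequence of visited sites is independent of the hidden parameters. If $k<m^{T-1}$, Lemma 4.3(b) shows that all the data are independent of $a_0$, so the success probability is at most $1/q$. This proves the first bound.

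Following Borodin and Cook (1982), we divide time into windows. Take $\ell=\lceil k/V\rceil$ windows of at most $V$ paths each. We will derive a contradiction from

$$(12)\qquad\ell\,(2S+R+2)\le m^{T-1}.$$

Under (12) we have $\ell\le V$. The probability that some site is visited more than $R$ times in some window is therefore at most $V^2/(R+1)!\le V^22^{-R}\le1/20$. Fix a sequence of visited sites for which this does not happen, and fix the method's random string.

In each window, generate exactly $R$ outcomes for every site, and ignore those that are not needed. In window $j$, let $Y^j$ collect all pairs $(i,\zeta)$ and let $C^j$ collect all pairs $(\alpha,c)$. Let $a$ be the vector of site values, and let $\bar a$ repeat each of its entries $R$ times.

Given $(a,z)$, all the $Y^j$ and $C^j$ are independent. The vector $C^j$ is uniform on $\{C:D(C,z)=\bar a\}$, and the law of $Y^j$ does not involve $a$. Given $a$ and a single $Y^j$, the key vector $z$ is uniform on a product $\prod_v\mathcal Z_v$ with $|\mathcal Z_v|\ge2^{\lambda-R}$.

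*The partitions.* Fix $j$, a value of $Y^j$, and a memory content $s$ at the start of window $j$. The memory at the end of the window is a function of $C^j$, which divides $\mathcal X^V$ into at most $2^S$ sets. Apply Lemma 4.4 to the product of each set with $\prod_v\mathcal Z_v$. We obtain a partition $\Pi(j,Y^j,s)$ into regular rectangles, each of which determines the new memory, with

$$(13)\qquad\sum_i\mu(A_i)\mu(B_i)\theta^{|I_i|}\le2^{S+1}.$$

This partition does not depend on $a$.

Consider one of its rectangles $A\times B$, with fixed set $I$, and let $D_I$ be the constant decryption on $I$. For every $a$ and every $z\in B$, regularity gives

$$(14)\qquad\Pr[C^j\in A\mid a,z]=\mu(A)\,q^{RV}\Pr_{C\in A}[D(C,z)=\bar a]\in(1\pm\delta)\,\mu(A)\,q^{R|I|}\,1\{\bar a_I=D_I\}.$$

*The fixed sets are small.* In the actual run, $(C^j,z)$ lies in one rectangle $\mathcal R^j$ of the partition that belongs to the actual starting memory. Let $I^j$ be its fixed set. That memory is correlated with $z$, so we take a union bound over its $2^S$ possible values. For each fixed value, use (13), (14) and $q^R=\theta/2$. For every $a$ and every $\nu\geq 0$, this gives

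$$\Pr[\,|I^j|\ge\nu\mid a\,]\le2^S\cdot2\cdot2^{S+1}\,2^{-\nu}.$$

Take $\nu=2S+R+2$. With probability at least $1-V2^{-R}\ge19/20$, every $I^j$ has fewer than $\nu$ elements. By (12), their union $I^*$ then has fewer than $m^{T-1}$ elements.

*The root value remains hidden.* Consider the record

$$\mathcal H=\big(z,Y^1,\mathcal R^1,\dots,Y^\ell,\mathcal R^\ell\big).$$

It determines $I^*$, the memory after each window, and the output. Multiplying (14) over the windows shows that

$$(1-\delta)^\ell\,\psi_{\mathcal H}(a_{I^*})\le\Pr[\mathcal H\mid a]\le(1+\delta)^\ell\,\psi_{\mathcal H}(a_{I^*}),$$

where the nonnegative function $\psi_{\mathcal H}$ depends on $a$ only through its entries in $I^*$.

Fix a record with $|I^*|<m^{T-1}$. By Lemma 4.3(b), $E[\psi_{\mathcal H}(a_{I^*})\mid a_0]$ does not depend on $a_0$. Given this record, each possible root value therefore has probability at most

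$$\frac1q\left(\frac{1+\delta}{1-\delta}\right)^{V}\le\frac{1.2}{q}\le0.4 .$$

The overall success probability is at most $0.4+1/20+1/20<2/3$, a contradiction.

Thus (12) is false. Since $V\ge m^{T-1}$ and $k\ge m^{T-1}$, we have $\ell\le k/V+1\le2k/m^{T-1}$. The second bound follows. ■

We can now state the main result.

#### 4.6 Theorem for the Quadratic Law.

Fix $0<\sigma\le1$, allow $N^\sigma$ bits of memory, and let $N\to\infty$.

a) Under A1–A3, if $T$, $d$, $L$ and $1/\epsilon$ are $N^{o(1)}$, there is an $\epsilon$-accurate method that reads at most $N^{2-\sigma+o(1)}$ paths.

b) For every fixed $0<\gamma<1$, there is a class of models satisfying A1–A3, with $T,d,L\le(\log N)^{O(1/\gamma)}$, on which every $(1/9)$-accurate method needs at least $N^{2-\sigma-\gamma}$ paths for large $N$.

c) There is a class of multistage stochastic linear programs, and an accuracy $\epsilon=N^{-o(1)}$, for which the least number of paths needed by an $\epsilon$-accurate method is $N^{2-\sigma+o(1)}$. These programs have $O(\log N)$ stages, each of size polylogarithmic in $N$. They have fixed and complete recourse, and only their right-hand sides are random.

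**Proof.** a) Here $\Gamma=N^{o(1)}$. By (5), the memory budget permits $\beta=N^{\sigma-o(1)}$. Then $r\le1/\sigma+2$ for large $N$, and Theorem 4.2 applies.

b) Fix an integer $s>2/\gamma$. Put $b=T^s$ and $m=T^{s-1}$, with $T$ as large as possible subject to $2b^{T-1}\le N$. Then $V=N^{1-o(1)}$, and $T,d,L$ have the stated size. Moreover $(1-1/T)^{T-1}/3>1/9$ and $m^{T-1}=V^{1-1/s}$. Theorem 4.5 gives $k\ge N^{2-2/s-\sigma-o(1)}$.

c) Let $b$ be even and tend to infinity so slowly that $(2b)^b\le\log N$. Put $m=b/2$, and choose $T$ maximal subject to $2b^{T-1}\le N$. Then $2^{T-1}=V^{1/\log_2b}=N^{o(1)}$. Hence $\epsilon=2^{1-T}/3$ is $N^{-o(1)}$, and $m^{T-1}=N^{1-o(1)}$. Lemma 4.3(c) gives the structure and size of the stages. Theorem 4.5 gives the lower bound, and part a) gives the upper bound. ■

#### 4.7 Remarks on the analysis

On the programs of part c), the first bound in Theorem 4.5 shows that $N^{1-o(1)}$ paths are needed with any amount of memory. The second shows that a method using $N^{1+o(1)}$ paths needs $N^{1-o(1)}$ bits, and that a method using $N^{o(1)}$ bits needs $N^{2-o(1)}$ paths.

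The square is the cost of waiting for nodes to recur. Suppose the simulator could be restarted at any visited node. Step 1 could then always draw exactly $\Gamma\beta_j$ conditional paths, and Lemma 4.1 would hold without event b). A call would use at most $2\Gamma^3\beta_j$ paths, for a total of at most $8\Gamma^{3r+1}N$. Under the assumptions of part a), this is $N^{1+o(1)}$ for every fixed $\sigma>0$.

The result has three limitations.

- The bounds match only up to factors $N^{o(1)}$, and the upper bound requires the Lipschitz coupling in A2.
- $N$ counts non-terminal nodes. The hard models have many more terminal outcomes, although each outcome has only polylogarithmically many bits.
- We do not obtain constant accuracy and polylogarithmic linear programs together. The stages in part b) have small dimension, but their descriptions in Lemma 4.3(c) have quasi-polynomial size.

## 5 Conclusions

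Sen and Zhou proposed to place a simulator inside a multistage optimization algorithm and to process one path at a time. We have determined the worst-case trade-off between simulation and storage for such algorithms on convex models with Lipschitz coupling, when the tree is large compared with the other parameters. Storage on the scale of the tree, as in MSD, is necessary for a near-minimal number of paths. It can be reduced by any polynomial factor, at the price of essentially the same factor in simulation. The ability to restart the simulator at a visited node removes that price. It remains open whether the same law holds when the total number of scenarios is itself $N^{1+o(1)}$.
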